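# Identifiability of the Causal Hidden Markov Model by Conditioning a Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wu, Sun and Wang state that the three hidden blocks of their Causal Hidden Markov Model are identifiable, each up to an invertible affine map of its sufficient statistics, and that the forecast is identifiable as well. This note gives a one-page proof. The likelihood ratio between two populations is a product of three independent factors of mean one, and two conditional expectations separate these factors. The proof uses no Jacobian, no derivative and no induction over time, so the original differentiability hypothesis can be dropped. The source attaches the label to the last observed stage in its likelihood, but to the following stage in its graph. The theorem is proved in full for the first reading, under standard conventions on noise and support that are shown to be needed. For the second reading it is false, and a corrected version is proved.

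## 1. Introduction

The Causal Hidden Markov Model (Causal-HMM) of Li et al. [1] explains a sequence of medical images by three hidden blocks $s,v,z$. The image depends on all three, the disease label on $(s,v)$, and the clinical measurements on $v$. Personal attributes change the distribution of every block. The main result, Theorem 4.2 of [1], says that two models fitting the same data agree block by block and make the same forecast.

The difficulty is to keep the blocks apart. The standard theorem of nonlinear independent component analysis (ICA) [2] yields one matrix, which may mix them. It also needs a rank condition on all natural parameters jointly, whereas [1] assumes one only for each block. For blocks of equal size, the joint condition takes about three times as many populations.

The proof below separates the blocks before using any rank condition. Its contributions are as follows.

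- **Methodologically**, one formula recovers the likelihood ratio of each block from the distribution of the data.
- **Theoretically**, this gives all four conclusions of the theorem at every observed stage, without smoothness and without independence inside a block.
- **By counterexample**, I show that the conventions used to make the printed statement precise cannot simply be omitted.

## 2. Related Work

Khemakhem et al. [2] identify a single exponential-family block. They remove the noise by a Fourier transform, change variables, subtract log-densities across populations, and differentiate the statistics to obtain invertibility. The deconvolution and the comparison of populations used here are taken from them. Xi and Bloem-Reddy [4, Proposition 4.3] showed that the single-block result needs neither a smooth decoder nor independent coordinates. Yi et al. [5] organize many such results around log-density ratios. Avoiding Jacobians for one block is therefore already known.

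For several blocks, the closest predecessor of [1] is Sun et al. [3]. The idea that an injective label mechanism singles out its parent block is theirs. As I recall their argument, it derives separate log-density identities for the image, the label and the pair, and combines them. Li et al. build on [2, 3] and defer their proof to a supplement. I have seen that supplement's restatement of the theorem but not its proof, so my comparison is with the methods on which it builds.

**In contrast** to those methods, the present proof uses one deconvolution and one likelihood ratio, and never writes a density for the label or the measurements. Invertibility follows from row reduction. The earlier stages need no further argument, because the decoder is the same at all times. That conditioning a likelihood ratio on a statistic gives the likelihood ratio of that statistic is classical in the theory of sufficiency; see [6]. I know of no earlier use of it for this theorem.

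## 3. Preliminaries

Only the following general facts are needed.

**(F1) Uniqueness.** Characteristic functions are continuous and determine the law. A joint law determines its conditional laws almost everywhere [8].

**(F2) Injective maps.** An injective Borel map $F$ between standard Borel spaces has a Borel range and a Borel inverse [7, Corollary 15.2]. Hence conditioning on $F(U)$ is the same as conditioning on $U$.

**(F3) Translates.** Distinct translates of a probability law on $\mathbb R^p$ are distinct. Indeed, invariance under a nonzero translation would partition the space into countably infinitely many slabs of equal mass.

## 4. Methodology

**Problem Setup & Notations.** At stage $1\le t<T$ one observes an image $x_t$, clinical measurements $A_t$ and the attribute history $B_{\le t}=(B_0,\dots,B_t)$. The label is $y_T$. A possible value $e$ of $B_{\le t}$ is called a *population*. The hidden state is $h_t=(s_t,v_t,z_t)$, and each block $o\in\{s,v,z\}$ ranges over an open subset of $\mathbb R^{d_o}$. A tilde marks the objects of a second model.

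**Outline.** Section 4.1 fixes the model, Section 4.2 gives the recovery formula, and Section 4.3 states the results. The proofs are in the Supplementary Material.

### 4.1. Causal Hidden Markov Model

**Definition 4.1 (Causal-HMM, after [1]).** The structural equations are

$$
\begin{aligned}
o_t&=f_o(o_{t-1},B_{t-1},\varepsilon_o^t), & x_t&=f_x(s_t,v_t,z_t)+\varepsilon_x^t,\\
A_t&=f_A(v_t)+\varepsilon_A^t, & y_T&=f_y(s_{T-1},v_{T-1})+\varepsilon_y .
\end{aligned}
\tag{1}
$$

All maps are Borel and $y_T$ is integrable. The initial states, the noises and the attribute sequence are mutually independent. The characteristic function of $\varepsilon_x^t$ is nonzero on a dense set, as it is for Gaussian noise or no noise. In population $e$, the block $o_t$ has density

$$
p_o^t(o\mid e)=\frac{C_o^t(o)}{Q_o^t(e)}\exp\big\langle \mathbf T_o^t(o),\Gamma_o^t(e)\big\rangle ,
\tag{2}
$$

where $C_o^t>0$ and $\mathbf T_o^t,\Gamma_o^t$ take values in $\mathbb R^{d_ok_o}$.

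The coordinatewise families of [1] are a special case of (2). As in [1], the maps $f_x$ and $f_A$ do not depend on $t$. The three chains are driven by disjoint sets of noises, so in each population

$$
s_t,v_t,z_t\ \text{are independent},\qquad z_t\ \text{is independent of}\ (s_t,v_t,y_T).
\tag{3}
$$

### 4.2. Recovery Method

Let $X_t=f_x(h_t)$ be the noise-free image. For injective $f_x$, write $s(x),v(x),z(x)$ for the three blocks of $f_x^{-1}(x)$. The data determine the two functions

$$
a(x)=f_A(v(x)),\qquad c(x)=f_y(s(x),v(x)).
$$

They also determine the likelihood ratio $L$ of $X_t$ between a population $e$ and a reference population $e_0$. With expectations taken in $e_0$, the likelihood ratios of the individual blocks are

$$
L_v=\mathbb E[L\mid a],\qquad
L_s=\frac{\mathbb E[L\mid c]}{\mathbb E[L\mid a]},\qquad
L_z=\frac{L}{\mathbb E[L\mid c]} .
\tag{4}
$$

Their logarithms are affine in the sufficient statistics, which gives the theorem. Section A proves each of these assertions.

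### 4.3. Identifiability of Disease-Causative Features

"Almost everywhere" (a.e.) means at $x=f_x(h)$ for Lebesgue-almost every $h$. Put

$$
g_y^t(s,v,e)=\mathbb E[y_T\mid s_t=s,\ v_t=v,\ B_{\le t}=e].
$$

**Theorem 4.2 (Identifiability).** *Let $\theta,\tilde\theta$ be Causal-HMMs with the same $d_o,k_o$ and the same laws of $\varepsilon_x^t,\varepsilon_A^t,\varepsilon_y$. Suppose that in each model:*

1. *$f_x,f_A,f_y$ are injective;*
2. *for every $t<T$ and every block $o$, there are populations $e_1,\dots,e_m$ such that the vectors $\Gamma_o^t(e_i)-\Gamma_o^t(e_1)$ span $\mathbb R^{d_ok_o}$.*

*Suppose that $(x_t,A_t,y_T)$ has the same law under both models, for every $t<T$ and every population. Then there are invertible matrices $M_o^t$ and vectors $b_o^t$ such that the following hold a.e., for each $t<T$ and each $e$.*

*Disentanglement:*

$$
\mathbf T_o^t(o(x))=M_o^t\,\tilde{\mathbf T}_o^t(\tilde o(x))+b_o^t,\qquad o\in\{s,v,z\}.
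\tag{5}
$$

*Prediction:*

$$
g_y^t(s(x),v(x),e)=\tilde g_y^t(\tilde s(x),\tilde v(x),e).
\tag{6}
$$

*If $f_x,\tilde f_x$ are homeomorphisms onto the same set, each identity whose two sides are continuous holds at every point of that set.*

**Remark 1 (The printed statement).** The statement in [1] is read as follows.

- Its observed triple contains $v_t$, which I take to mean $A_t$, and laws are conditional on the attributes. Observing $v_t$ itself is the case $f_A=\mathrm{id}$, $\varepsilon_A^t=0$.
- Its rank condition is condition 2, with $m=\max_o d_o\cdot\max_o k_o+1$ populations obtained by varying $B_0$.
- Its prediction identity has $\tilde g$ on both sides. Its supplement has $g$ on the left, as in (6).
- The condition on the image noise is not printed. It comes from [2, Theorem 1], whose noise model [1] adopts, and it holds for the Gaussian decoder of [1]. Positivity of the base measures is also left implicit.
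- Its assumption that the statistics are differentiable and nonzero a.e. is not needed.

**Remark 2 (The label).** Equation (1) follows the joint distribution in [1, Eq. (2)] and the classifier trained there. Figure 1 of [1] instead makes $(s_T,v_T)$ the parents of $y_T$. With that reading the theorem is false (Section 5.1). The next result repairs it, and also allows labels that are not of additive form.

**Proposition 4.3 (General labels).** *Let $y_T$ be any integrable function of the $s$- and $v$-chains, the attributes and $\varepsilon_y$. Keep the hypotheses of Theorem 4.2 that do not concern $f_y$. Then (6) and the case $o=v$ of (5) hold.*

*Suppose also that, for a single stage $\tau<T$ and a single population $e$, the map*

$$
\kappa(s,v)=\operatorname{Law}(y_T\mid s_\tau=s,\ v_\tau=v,\ B_{\le\tau}=e)
$$

*is injective in both models. Then all conclusions of Theorem 4.2 hold for every $t<T$.*

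For instance, $\kappa$ is injective whenever its mean $g_y^\tau(\cdot,\cdot,e)$ is.

## 5. Examples and Analysis

These examples are not used in the proofs. Their statistics are all smooth and nonzero a.e., as [1] requires. Unless stated otherwise, $f_x,f_A,f_y$ are identity maps, the noises are standard Gaussian, and the attributes have a constant value $b$.

### 5.1. A Label at Stage $T$

Take blocks in $\mathbb R^2$, $b\in\{(0,0),(1,0),(0,1)\}$ and $\rho\ge0$. Set

$$
o_0=0,\qquad o_t=(\rho\,o_{t-1,1},\,0)+B_{t-1}+\varepsilon_o^t,\qquad y_T=(s_T,v_T)+\varepsilon_y .
$$

Then (2) holds with independent coordinates, $\mathbf T_o^t(o)=o$ and $\Gamma_o^t(b)=(\gamma_tb_1,b_2)$ for some $\gamma_t>0$. So the rank condition holds at every stage, including $T$.

Let $\tilde\theta$ differ only in that $\tilde f_x$ exchanges the second coordinates of $s$ and $z$. Fix $t<T$ and a population. The variables $s_{t,2}$ and $z_{t,2}$ are independent and identically distributed. The pair is independent of the other coordinates of $h_t$ together with $(A_t,y_T)$. Hence the observed laws agree. But

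$$
s(x)=(x_1,x_2),\quad \tilde s(x)=(x_1,x_6),\qquad z(x)=(x_5,x_6),\quad \tilde z(x)=(x_5,x_2),
$$

where subscripts now denote coordinates. Thus (5) fails for both $s$ and $z$.

For $\rho>0$, every block depends on its past. For $\rho=0$, the example also works with attributes drawn independently at each stage, as in Definition 4.1 of [1].

### 5.2. Ablation of the Hypotheses

**Without the noise condition.** Let $q$ be the convolution of $(1-\cos u)/(\pi u^2)$ with a standard Gaussian density. It is positive, and its characteristic function $\hat q$ vanishes outside $[-1,1]$. Take $T=2$, scalar blocks, $b\in\{0,1\}$ and $s,v\sim\mathcal N(b,1)$. Give $\varepsilon_x^1$ independent coordinates of density $q$. Give $z$ the density $q(z)(1+\frac12\cos\omega z)^b$, with $\omega=3$ in $\theta$ and $\omega=4$ in $\tilde\theta$.

In both models the Fourier transform of this density equals $\hat q$ on $[-1,1]$. So it has mass one, and the observed laws agree. The statistics $\log(1+\frac12\cos\omega z)$ have different least periods, so (5) fails.

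**Without positive base measures.** Take $T=3$, $b\in\{0,1\}$ and memoryless scalar blocks, with density proportional to $\exp(bo)$ on $(t-1,t)$ at stage $t$. Let $\tilde f_x$ exchange $s$ and $z$ on $(0,1)^3$ and fix all other points. The observed laws agree, and (5) fails at $t=1$.

**Without the rank condition for $\tilde\theta$.** For a scalar block with Gaussian base measure and $b\in\mathbb R^2$, take

$$
\mathbf T(z)=(z,z),\quad \Gamma=b,\qquad \tilde{\mathbf T}(z)=(z,z^2),\quad \tilde\Gamma=(b_1+b_2,0).
$$

The laws agree, but the only matrix satisfying (5) is singular. Remark 3 shows that only invertibility can be lost in this way.

## 6. Conclusion and Future Work

The measurements, the label and the image depend on the nested sets of blocks $v$, $(s,v)$ and $(s,v,z)$. Conditioning one likelihood ratio along this chain separates the blocks, and the exponential-family form enters only in the last step.

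Injectivity of the label mechanism, inherited from [1], remains a strong assumption. A binary label whose probability is continuous in $(s,v)$ cannot satisfy it. Proposition 4.3 still identifies the forecast and the statistics of $v$ in that case. How much of $s$ is then identifiable is not settled here.

## References

[1] J. Li, B. Wu, X. Sun and Y. Wang. Causal hidden Markov model for time series disease forecasting. *CVPR*, 12105–12114, 2021. arXiv:2103.16391.

[2] I. Khemakhem, D. P. Kingma, R. P. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020. arXiv:1907.04809.

[3] X. Sun, B. Wu, X. Zheng, C. Liu, W. Chen, T. Qin and T.-Y. Liu. Latent causal invariant model. arXiv:2011.02203. See also: Recovering latent causal factor for generalization to distributional shifts, *NeurIPS*, 2021.

[4] Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023. arXiv:2206.00801.

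[5] S. Yi, Y. Lu, C. Squires and P. Ravikumar. Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

[6] P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20:225–241, 1949.

[7] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[8] O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

## Supplementary Material

### A. Proof of Theorem 4.2

**Step 1: remove the image noise.** Fix $t<T$ and $e$. The characteristic function of $(x_t,A_t,y_T)$ is that of $(X_t,A_t,y_T)$ multiplied by that of $\varepsilon_x^t$. Cancel the last factor on the dense set where it is nonzero. By (F1),

$$
(X_t,A_t,y_T)\ \text{has the same law in both models.}
\tag{7}
$$

Let $P_e^t$ be the common law of $X_t$. It is carried by the range of $f_x$ and by that of $\tilde f_x$. Since the densities (2) are positive, $P_e^t(N)=0$ exactly when $f_x^{-1}(N)$ is Lebesgue-null. So "$P_e^t$-almost surely" means "a.e.", whatever $t$ and $e$ are.

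**Step 2: condition on the image.** By (F2) and (3), the two sides of (6) are $\mathbb E[y_T\mid X_t=x,\ B_{\le t}=e]$ computed in the two models. They agree by (7). This proves (6).

Given $X_{T-1}=x$, the variable $A_{T-1}$ has the law of $f_A(v(x))+\varepsilon_A^{T-1}$, and $y_T$ has the law of $f_y(s(x),v(x))+\varepsilon_y$. By (7), (F1) and (F3),

$$
a=f_A(v)=\tilde f_A(\tilde v),\qquad c=f_y(s,v)=\tilde f_y(\tilde s,\tilde v)\qquad\text{a.e.}
\tag{8}
$$

These are identities between functions of $x$ that do not involve $t$, so they hold almost surely under every $P_e^t$.

**Step 3: condition the likelihood ratio.** Fix any $t<T$ and populations $e_0,e$. Put

$$
L_o(x)=\frac{p_o^t(o(x)\mid e)}{p_o^t(o(x)\mid e_0)}>0 .
$$

By (3) and (F2),

$$
L:=\frac{dP_e^t}{dP_{e_0}^t}=L_sL_vL_z .
$$

Under $P_{e_0}^t$ the functions $s,v,z$ are independent, and each $L_o$ is a function of $o$ with mean one. By (F2), conditioning on $a$ is conditioning on $v$, and conditioning on $c$ is conditioning on $(s,v)$. Therefore

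$$
\mathbb E[L\mid a]=L_v,\qquad \mathbb E[L\mid c]=L_sL_v ,
$$

which gives (4). The same computation applies to $\tilde\theta$. By (7) and (8), the objects $P_{e_0}^t,L,a,c$ are common to both models. Hence

$$
L_o=\tilde L_o\quad\text{a.e.},\qquad o\in\{s,v,z\}.
\tag{9}
$$

**Step 4: take logarithms.** Work in the vector space of measurable functions of $x$, modulo those that are a.e. constant. There, (2) and (9) give

$$
\big\langle\Gamma_o^t(e)-\Gamma_o^t(e_0),\ \mathbf T_o^t(o)\big\rangle
=\big\langle\tilde\Gamma_o^t(e)-\tilde\Gamma_o^t(e_0),\ \tilde{\mathbf T}_o^t(\tilde o)\big\rangle
\qquad\text{for every }e .
$$

By condition 2, the left sides span the same space as the components of $\mathbf T_o^t(o)$, and the right sides span the same space as those of $\tilde{\mathbf T}_o^t(\tilde o)$. So these two lists of $d_ok_o$ functions have the same span.

Fix a basis $w_1,\dots,w_r$ of this span. Invertible row operations turn either list into $(w_1,\dots,w_r,0,\dots,0)$. Hence $\mathbf T_o^t(o)=M_o^t\tilde{\mathbf T}_o^t(\tilde o)$ modulo constants, with $M_o^t$ invertible. This is (5).

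Finally, under the continuity assumptions, the set where an identity fails has an open, Lebesgue-null preimage under $f_x$. It is therefore empty. ∎

**Remark 3.** If condition 2 is assumed only for $\theta$, Step 4 still places the components of $\mathbf T_o^t(o)$ in the span of those of $\tilde{\mathbf T}_o^t(\tilde o)$. So (5) holds for some square matrix $M_o^t$. That matrix is invertible whenever the components of $\mathbf T_o^t$ are linearly independent modulo constants, because a left null vector would give a relation among them.

### B. Proof of Proposition 4.3

Property (3) still holds. In Section A the form of the label was otherwise used only to obtain $c$, and $c$ is not needed for (6) or for the block $v$. This proves the first assertion.

For the second, (3) and (F2) show that the law of $y_T$ given $X_\tau=x$ in population $e$ is $\kappa(s(x),v(x))$. By (7) and (F1),

$$
c:=\kappa(s,v)=\tilde\kappa(\tilde s,\tilde v)\qquad\text{a.e.}
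$$

The probability laws on the label space form a standard Borel space [7, §17.E], so (F2) applies to $\kappa$ and $\tilde\kappa$. Steps 3 and 4 now go through unchanged with this $c$. ∎
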